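\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\risk}{\mathcal R}
\newcommand{\Rs}{\mathcal R^\star_{\mathrm{sgd}}}
\newcommand{\Rn}{\mathcal R^\star_{\mathrm{newton}}}

\title{Two Samples Suffice for an Optimizer Crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ranking of two optimally tuned optimizers can depend on the batch size.
Dang, Wen, and Malladi proved this on a two-dimensional noisy quadratic: for
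every sufficiently large sample budget $T$, there is an instance where SGD
beats Newton's method at batch size $1$ and loses at batch size $T$, with or
without momentum.
We give a shorter proof that uses no asymptotics and no recursion for the
momentum coefficients.
Every Newton iterate is an affine combination of the initialization and the
minibatch minimizers, so one Cauchy--Schwarz inequality identifies Newton's
best risk over all batch sizes.
We choose the noise level to make this risk a fixed number, and two short
estimates place SGD on either side of it.
The proof works for every $T\geq2$, which is the largest possible range.
\end{abstract}

\section{Introduction}
\label{sec:intro}

At a fixed sample budget, a larger batch buys more accurate gradients at the
price of fewer updates.
Optimizers respond differently to this exchange, and preconditioning tends to
help more at large batches \citep{zhang2019}.
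\citet{dang2026} found that the best optimizer for language-model pretraining
changes with the batch size even after retuning.
Their main theorem (Theorem~5.1 there) proves such an \emph{optimizer
crossover} between SGD and Newton's method in a noisy quadratic model.

Their proof is the only earlier one we know.
It derives a risk formula for diagonal preconditioners, tracks the effect of
momentum through an auxiliary second-order recursion, and compares the leading
terms of four risk bounds as the budget grows.
We ask how much of this calculation is needed:

\begin{center}
\itshape
\textbf{Q:} Can the crossover be proved without computing the optimizers'
dynamics or taking a limit?
\end{center}

It can (Theorem~\ref{thm:main}).
The main observation is that Newton's method averages its initialization
together with its samples.
The weights sum to one because the method stays still when all these points
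coincide, and no other property of the weights is needed.
Inverse-variance weighting then gives a lower bound at every batch size, and a
single full-batch step attains it.
Both comparisons therefore reduce to comparing SGD with one number, which we
can set through the noise level.

We keep three ideas of \citet{dang2026}: pairing a flat noisy direction with a
sharp noiseless one, running SGD at the inverse of the larger curvature, and
applying Cauchy--Schwarz to the noise weights.
Appendix~\ref{app:related} compares the proofs step by step and credits the
other ingredients.

\section{Preliminaries}
\label{sec:prelim}

We use the model, initialization, and update rule of
\citet[Appendix~C.1.2]{dang2026}.

\begin{definition}[Noisy quadratic model]
Let $H\succ0$ and $\Sigma\succeq0$ be diagonal $2\times2$ matrices.
The noisy quadratic model (NQM) has loss $L(\theta)=\frac12\theta^\top H\theta$.
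At batch size $B$, update $t$ receives the gradient
\[
 g_t=H\theta_t+(\Sigma/B)^{1/2}z_t .
\]
The initialization $\theta_0$ and the noise vectors $z_0,z_1,\dots$ are
independent $\mathcal N(0,I_2)$ vectors.
\end{definition}

\begin{definition}[Tuned risk]
Given a sample budget $T$ and a divisor $B$ of $T$, run $S=T/B$ updates
\begin{equation}
 m_{t+1}=\mu m_t+Pg_t,\qquad \theta_{t+1}=\theta_t-\eta m_{t+1},\qquad m_0=0,
 \label{eq:update}
\end{equation}
with $P=I$ for SGD and $P=H^{-1}$ for Newton's method.
The \emph{risk} of the run is $\risk=\E[\theta_S^\top H\theta_S]$, twice its
expected final loss.
The \emph{tuned risks} $\Rs(B)$ and $\Rn(B)$ are the infima of $\risk$ over the
hyperparameters.
Without momentum, these range over $\eta>0$ with $\mu=0$.
With tuned momentum, they range over $\eta>0$ and $0\leq\mu<1$.
\end{definition}

\section{One Threshold Separates Small-Batch and Large-Batch SGD}
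\label{sec:main}

Consider the instances
\begin{equation}
 H=\diag(1,K),\qquad \Sigma=\diag(c,0),\qquad K>1,\quad c>0.
 \label{eq:instance}
\end{equation}
The sharp second coordinate limits SGD to learning rates of order $1/K$.
One such step barely moves the flat first coordinate, whereas $T$ such steps
make real progress if $K$ is proportional to $T$.
Newton's method treats both coordinates alike and gains nothing from splitting
the budget into several updates.
We choose $c$ so that its risk falls between the two SGD risks.

\begin{theorem}
\label{thm:main}
Let $T\geq2$ be an integer. Set $K=8T$ and define $c>0$ by
\begin{equation}
 \frac1{K+1}+\frac Tc=\frac65 .
 \label{eq:calibration}
\end{equation}
On the NQM \eqref{eq:instance}, both without momentum and with tuned momentum,
\[
 \Rs(1)<\frac56\leq\Rn(1)
 \qquad\text{and}\qquad
 \Rn(T)=\frac56<\Rs(T).
\]
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof.
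The statement implies Theorem~5.1 of \citet{dang2026} and replaces its
sufficiently large budget by $T\geq2$.
No reversal is possible at $T=1$, where the two batch sizes coincide.

\appendix
\section*{Appendix}

\textbf{Appendix roadmap.}
\begin{itemize}
 \item Appendix~\ref{app:related} reviews earlier work and lists the steps of
 the original proof that are no longer needed.
 \item Appendix~\ref{app:analysis} proves Theorem~\ref{thm:main} and records
 what else the argument gives.
\end{itemize}

\section{Related Work}
\label{app:related}

\textbf{The original crossover proof.}
\citet{dang2026} use an instance of the form \eqref{eq:instance}, up to scale.
The lower bound in Lemma~\ref{lem:newton} at $B=1$ is the one they obtain for
that instance.
Our contribution is a direct derivation of this bound, together with the use
of its equality case to fix a common threshold for both batch sizes.
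Table~\ref{tab:comparison} shows the effect on each step.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.18\textwidth}
                   >{\raggedright\arraybackslash}p{0.42\textwidth}
                   >{\raggedright\arraybackslash}p{0.33\textwidth}@{}}
\toprule
Step & \citet{dang2026} & This paper\\
\midrule
Newton's weights & Three auxiliary sequences, a second-order recursion, and a
telescoping sum & A run with zero gradients stays still\\
Newton's risk & Cauchy--Schwarz, then a minimization over the bias; a separate
upper bound at $B=T$ & One Cauchy--Schwarz inequality and its equality case\\
SGD at $B=1$ & A general risk lemma, a geometric sum, and an exponential limit
& Bernoulli's inequality\\
SGD at $B=T$ & Exact minimization of the bias over $\eta$ &
$\eta\leq\frac1{12}$ or $\eta>\frac1{12}$\\
Comparison & Four expansions in $1/T$, and $e^2>7$ &
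$\frac45+\frac1{64}<\frac56<\frac{121}{144}$\\
\bottomrule
\end{tabular}
\caption{\textbf{The two proofs, step by step.}}
\label{tab:comparison}
\end{table}

\textbf{Noisy quadratic models.}
\citet{schaul2013} describe gradient noise by giving each sample its own
minimizer, and they compute the optimal learning rate for one step.
We use the same description, and our full-batch Newton rate is of this type.
\citet{zhang2019} use the NQM to predict how the benefits of momentum and
preconditioning vary with batch size.
\citet{thomas2020} observe numerically that Newton's method can fall behind
SGD when the noise is large in flat directions.

\textbf{Weighted averages and stationarity.}
The optimality of inverse-variance weights for combining independent estimates
is classical; see, for example, \citet{cochran1954}.
We include its one-line proof.
Constraining the coefficients of a momentum method by requiring a minimizer to
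be stationary is also a known device \citep[Section~2.1]{flammarion2015}.
We apply it to the minibatch minimizers.

\section{Noisy Quadratic Model: Proof and Consequences}
\label{app:analysis}

\subsection{Newton's risk and the crossover proof}
\label{app:proof}

\begin{lemma}[Newton's best risk]
\label{lem:newton}
On the NQM \eqref{eq:instance}, let $N=\bigl(\frac1{K+1}+\frac Tc\bigr)^{-1}$.
With or without momentum, $\Rn(B)\geq N$ for every divisor $B$ of $T$, and
$\Rn(T)=N$.
\end{lemma}

\begin{proof}
Newton's direction is $H^{-1}g_t=\theta_t-\xi_t$, where
$\xi_t=(-\sqrt{c/B}\,z_{t,1},\,0)$ is the minibatch minimizer.
The update \eqref{eq:update} only forms linear combinations, so
\[
 \theta_S=a\,\theta_0+\sum_{t<S}b_t\,\xi_t
\]
with scalars $a,b_t$ that depend only on $\eta,\mu,S$.
This identity holds for arbitrary vectors $\theta_0,\xi_0,\dots,\xi_{S-1}$.
If they all equal the same nonzero vector, every direction is zero and the
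iterate never moves.
Hence $a+\sum_tb_t=1$.

In the NQM these vectors are independent and centered, so
$\risk=(K+1)a^2+\frac cB\sum_tb_t^2$.
Since $SB=T$, Cauchy--Schwarz gives
\[
 1=\Bigl(a+\sum_{t<S}b_t\Bigr)^2
 \leq\risk\cdot\Bigl(\frac1{K+1}+\frac{SB}c\Bigr)=\frac{\risk}{N}.
\]
At $B=T$ the weights are $(a,b_0)=(1-\eta,\eta)$.
Taking $\eta=NT/c$ makes $a=N/(K+1)$ and $\risk=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:calibration}, $N=5/6$, so Lemma~\ref{lem:newton} gives both claims
about Newton's method.
Since $K\geq16$, \eqref{eq:calibration} also gives $c<T$.

\medskip\noindent
\textbf{Small batch: $B=1$.}
Run SGD with $\eta=1/K$ and $\mu=0$, a choice allowed in both tuning regimes.
The sharp coordinate is zero from the first update on.
Each update multiplies the variance of the flat coordinate by $(1-1/K)^2<1$
and adds $c/K^2$.
Using $1-1/K\leq(1+1/K)^{-1}$ and Bernoulli's inequality,
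\[
 \Rs(1)\leq\Bigl(1-\frac1K\Bigr)^{2T}+\frac{Tc}{K^2}
 \leq\frac1{1+2T/K}+\frac{T^2}{K^2}
 =\frac45+\frac1{64}<\frac56 .
\]

\noindent
\textbf{Large batch: $B=T$.}
The run is the single step $\theta_1=\theta_0-\eta g_0$, whatever $\mu$ is.
Thus
\[
 \risk\geq(1-\eta)^2+K(1-\eta K)^2 .
\]
If $\eta\leq1/12$, the first term is at least $121/144$.
Otherwise $\eta K>4/3$, and the second term exceeds $16/9$.
Therefore $\Rs(T)\geq121/144>5/6$.
\end{proof}

\subsection{Consequences of the argument}

None of the following is needed for Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Schedules do not remove the crossover.}
Lemma~\ref{lem:newton} uses only that the weights are deterministic scalars
summing to one.
This remains true when $\eta$ and $\mu$ follow arbitrary deterministic
schedules.
The two SGD estimates are unaffected, so Theorem~\ref{thm:main} also holds when
both optimizers are tuned over all such schedules.

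\medskip\noindent
\textbf{The small batch can be any proper divisor of the budget.}
Let $B<T$ divide $T$.
Take the instance of Theorem~\ref{thm:main} for the budget $T/B\geq2$, and
multiply $c$ by $B$.
At budget $T$, its runs with batch sizes $B$ and $T$ are exactly the runs
compared in the theorem.
For even $T$, the ranking can thus reverse between $T/2$ and $T$.

\medskip\noindent
\textbf{The original asymptotic margins are also recovered.}
Our constants keep the arithmetic short and give margins that are small but
uniform in $T$.
Multiplying the loss and gradients of the instance of \citet{dang2026} by
$T+1$ gives \eqref{eq:instance} with $K=T+1$ and $c=(T+1)^2/(4T)$.
As $T\to\infty$, Lemma~\ref{lem:newton} then has $N\to1/4$.
Summing the small-batch variance recursion exactly, with $q=(1-1/K)^{2T}$,
gives
\[
 \Rs(1)\leq q+\frac{c\,(1-q)}{2K-1}\longrightarrow\frac{1+7e^{-2}}8 .
\]
Splitting the large-batch estimate at $\eta=2/K$ gives
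$\Rs(T)\geq(1-2/K)^2\to1$.
These three limits are the leading constants of the original proof in our
normalization.

\end{document}
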